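# LLM-as-Judge with Unknown Correlations: What a Budget Can Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha, Wagde and Kveton estimate the mean scores of a stochastic LLM judge from $B$ queries with worst-case error $\tilde O(\sqrt{V/B})$, where $V$ is the sum of the score variances. They suggest that correlation between evaluation attributes could lower this error. We determine by how much, when the correlations must be learned from the same budget. For $K$ prompt-response pairs with $D$ jointly Gaussian attributes each, $V$ is replaced by $V_\star+T$. Here $T$ is $V$ minus the $\Theta(B/D)$ largest covariance eigenvalues, and $V_\star\le V$ is a floor that remains even when the covariances are known. One algorithm attains this rate for every spectrum. A lower bound against all adaptive algorithms matches it, up to constant factors in the budget, at failure probabilities $\delta\le 1/(8KD)$. In the worst case, the known-covariance rate requires a budget of order $KD^2$.

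## 1 Introduction

An LLM judge often rates a response on many attributes, such as the items of a rubric. Its scores are random, so each is requested repeatedly. Saha, Wagde and Kveton [1] asked how to divide $B$ queries so that the largest estimation error is small. Their algorithms, ROBIN and ROBIN-HOOD, query each score in proportion to its known or estimated variance. The resulting rate is $\tilde O(\sqrt{V/B})$.

One of their future directions is to exploit correlation between attributes, and the potential gain is large. Suppose that a sampled rationale shifts all $D$ scores of a response by the same amount. One joint rating then reveals all differences between the means, and only one attribute needs averaging. This saves a factor of about $D$.

In general, however, the evaluator does not know how the attributes move together. An invertible sample covariance for each of $K$ pairs already costs more than $KD^2$ queries.

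**Informal Problem Statement.** Scores requested together have an unknown covariance, and each score costs one query. How far below $\sqrt{V/B}$ can the worst-case error be pushed, counting the queries spent on learning?

**Contributions.** Write $V=\sum_k\Lambda_k$, where $\Lambda_1\ge\Lambda_2\ge\cdots$ are the covariance eigenvalues of all pairs together.

- **(C1). Algorithm (Sec. 4).** SHERWOOD removes the $\Omega(B/D)$ largest eigenvalues from $V$, down to the floor $V_\star$. Like ROBIN-HOOD, it needs only logarithmically many queries per score to start.
- **(C2). Lower Bound (Sec. 5).** No algorithm removes more than $O(B/D)$ eigenvalues. This holds in the minimax sense for every prescribed bound on the spectrum.
- **(C3). Query Complexity (Cor. 8).** Let $\delta\le1/(8KD)$ and $L=\log(1/\delta)$. Apart from a start-up cost $O(KDL)$, error $\varepsilon$ takes
$$\Theta\Big(\frac{V_\star L}{\varepsilon^2}+\sum_k\min\Big\{D,\ \frac{\Lambda_kL}{\varepsilon^2}\Big\}\Big)$$
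queries. Each principal component is either learned or averaged out, whichever is cheaper.
- **(C4). Insights on Cost Savings (Cor. 9).** Given only bounds on $V$ and $V_\star$, there are three regimes. The rate of [1] is optimal at first, the error then falls as $1/B$, and it reaches the known-covariance rate at $B\asymp KD^2$.

**Related Work.** Lee et al. [2] extend [1] to several judges and prove local minimax lower bounds for independent observations. Our query protocol is that of Saad, Blanchard and Verzelen [3], who use it for best-arm identification.

The closest estimation methods are multilevel best linear unbiased estimators [4, 5] and multiple-prediction-powered inference [6]. They optimize over the subsets to be observed for a given covariance, and [6] proves minimax optimality when that covariance is known. In practice a pilot estimate is substituted. It is also classical that least-squares control variates need more samples than controls [7]. Our lower bound establishes a limit of this kind for all sampling rules and estimators. To our knowledge, matching bounds that include the cost of learning the covariance were not known.

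We borrow multilevel telescoping [8], the randomized range finder [9], and volumetric spanners [10, 11]. The lower bound uses an effective-rank effect familiar from overparameterized regression [12].

## 2 Problem Setup

**Notation.** The letters $c,C$ denote positive absolute constants, which we do not optimize, and $\asymp$ means equality up to such constants. We write $e_i$ for coordinate vectors, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\lambda_k(\Sigma)$ for the $k$-th largest eigenvalue.

A matrix $Q\succeq0$ *covers* a vector $a$ if $Q\succeq aa^\top$. Equivalently, $a\in\operatorname{range}Q$ and $a^\top Q^+a\le1$. In that case $\Phi Q\Phi^\top$ covers $\Phi a$ for every linear map $\Phi$.

**Problem Setting.** Pair $p\in[K]$ has an unknown mean $s_p\in\mathbb R^D$ and an unknown covariance $\Sigma_p\succeq0$. In one *call*, the algorithm uses its past observations to choose a pair $p$ and a nonempty set $J\subseteq[D]$. The judge then draws a fresh $X\sim\mathcal N(s_p,\Sigma_p)$ and reveals $(X_i)_{i\in J}$. The call costs $|J|$ queries, and the total cost must never exceed $B$.

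Thus the scores in one call share the judge's randomness, and requesting one score does not alter another. The case $D=1$ is the Gaussian model of [1], with real-valued means.

**Definition (Floor and tail).** For one covariance $\Sigma$, let $a_1,\dots,a_D$ be the columns of $A=\Sigma^{1/2}$. For real $r\ge0$, set
$$V_\star(\Sigma)=\min\{\operatorname{tr}Q:\ Q\text{ covers every }a_i\},\qquad T_r(\Sigma)=\sum_{k>r}\lambda_k(\Sigma).$$
For a family $\boldsymbol\Sigma=(\Sigma_p)_p$ with pooled eigenvalues $\Lambda_1\ge\dots\ge\Lambda_{KD}$, set
$$V_\star=\sum_pV_\star(\Sigma_p),\qquad T_r=\sum_{k>r}\Lambda_k,\qquad V=T_0.$$

We may take $Q$ to be supported on the span of the $a_i$, so any vectors with Gram matrix $\Sigma$ give the same value. This semidefinite program is classical in quantum detection [13].

**Lemma 1 (Floor versus spectrum).** For one covariance, $(\operatorname{tr}\Sigma^{1/2})^2/D\le V_\star(\Sigma)\le\operatorname{tr}\Sigma$. For a family, $T_r\le KDV_\star/r$ for all $r>0$.

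### 2.1 Objective and Performance Metric

As in [1], the loss is the worst-case estimation error
$$\mathrm{WCE}=\max_{p,i}|\hat s_{p,i}-s_{p,i}|.$$
We measure optimality over the families that are no larger than $\boldsymbol\Sigma$ in spectrum or floor:
$$\mathcal C(\boldsymbol\Sigma)=\{\boldsymbol\Sigma':\ \lambda_k(\Sigma'_p)\le\lambda_k(\Sigma_p)\text{ and }V_\star(\Sigma'_p)\le V_\star(\Sigma_p)\text{ for all }p,k\}.$$

## 3 Warm-Up: Allocation with Known Covariance

This section builds the estimator that the main algorithm will use. It queries a few *anchor* attributes heavily and uses them as control variates for the rest.

### 3.1 ANCHOR: Algorithm Description

Fix a pair with $\Sigma\ne0$. A noiseless pair receives weights $u_i=0$ below and is read off from one call.

Let $h$ be a power of two and $\mathcal D_h=\{0,1,2,4,\dots,h\}$. A *summary* consists of

- scales $q_1\ge\dots\ge q_h\ge0$;
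- loadings $y_1,\dots,y_D\in\mathbb R^h$, each covered by $\operatorname{diag}(q)$;
- residual variances $\rho_1,\dots,\rho_D>0$.

Put $\theta_{i,d}=\rho_i+\sum_{k>d}y_{ik}^2$. This is the variance of attribute $i$ that the summary leaves unexplained after $d$ factors. The summary is *faithful* if there are vectors $f_1,\dots,f_h$ with
$$\Big\|a_i-\sum_{k\le d}y_{ik}f_k\Big\|^2\le2\theta_{i,d}\qquad(i\in[D],\ d\in\mathcal D_h).\tag{1}$$

Factors cannot be queried, so we replace them by attributes. A *plan* is a summary together with anchor sets $\mathcal A_d\subseteq[D]$ of size at most $4d$ and vectors $\beta_{i,d}\in\mathbb R^D$ supported on $\mathcal A_d$. In particular $\beta_{i,0}=0$. The plan is *valid* if
$$\|e_i-\beta_{i,d}\|_\Sigma^2\le32\,\theta_{i,d}\qquad(i\in[D],\ d\in\mathcal D_h).\tag{2}$$
Its weights, which play the role of the variances in ROBIN, are
$$u_i=\rho_i+\sum_{d:\ i\in\mathcal A_d}q_{\lfloor d/2\rfloor+1},\qquad U=\sum_iu_i.$$

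**Algorithm 1: ANCHOR.** *Input: a plan and a target $\tau>0$.*

1. Let $N_i$ be the least power of two with $N_i\ge\max\{1,u_i/\tau\}$.
2. For $t=1,\dots,\max_iN_i$, call the set $\{i:N_i\ge t\}$. Let $X_t$ be the judge's draw, $\bar X_\ell$ the mean of the first $2^\ell$ draws, and $\Delta_\ell=\bar X_{\ell-1}-\bar X_\ell$.
3. For $\ell\ge1$, put $\tau_\ell=2^{\ell-1}\tau$. Let $d_\ell$ be the least element of $\mathcal D_h$ that is at least $\#\{k:q_k>\tau_\ell\}$. Set $\gamma_{i,\ell}=e_i$ if $\rho_i>\tau_\ell$, and $\gamma_{i,\ell}=\beta_{i,d_\ell}$ otherwise.
4. Output $\hat s_i=X_{1,i}-\sum_{\ell\ge1}\langle\gamma_{i,\ell},\Delta_\ell\rangle$.

### 3.2 Performance Analysis of Algorithm 1

**Lemma 2 (Allocation profile).** Every plan satisfies $U\le\sum_i\rho_i+16\sum_kq_k$. ANCHOR costs at most $D+2U/\tau$ and uses only observed scores. If the plan is valid, each $\hat s_i-s_i$ is centered Gaussian with variance at most $64\tau$.

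The next lemma shows that, from a suitable starting set, anchors can be collected in any order and never need to be discarded.

**Lemma 3 (Few anchors suffice).** Fix a summary and $d\in\mathcal D_h\setminus\{0\}$. Put $z_i=(y_{i1},\dots,y_{id})/\sqrt{\theta_{i,d}}$.

(a) There is a set $S$ of at most $2d$ indices, called a *spanner*, such that every $z_i$ equals $\sum_{j\in S}c_{ij}z_j$ with $\sum_jc_{ij}^2\le1$.

(b) Suppose the summary is faithful. Start from $\mathcal A=S$ and add indices one at a time, each satisfying
$$\operatorname{dist}\big(a_i,\operatorname{span}\{a_j:j\in\mathcal A\}\big)^2>8\theta_{i,d}$$
when it is added. Then at most $|S|$ indices can be added.

**Proposition 4 (Known covariance).** Let $\boldsymbol\Sigma$ be known, $B\ge2KD$ and $0<\delta\le1/8$. With suitable plans, ANCHOR achieves $\mathrm{WCE}\le C\sqrt{V_\star\log(2KD/\delta)/B}$ with probability at least $1-\delta$. For every algorithm there are means on which $\mathrm{WCE}\ge c\sqrt{V_\star\log(1/\delta)/B}$ with probability greater than $\delta$.

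*Proof sketch.* An optimal $Q$ gives a faithful summary, and Lemma 3 turns it into a valid plan. Conversely, each query adds at most one to the trace of the posterior precision in whitened coordinates. Full proofs for this section are in App. A.

## 4 Main Algorithm: Allocation with Unknown Covariance

### 4.1 SHERWOOD: Algorithm Description

The subroutine SCOUT learns a plan for one pair from $O(Dh)$ queries, even when $h\ll D$. A *pilot on $J$* makes $3600h+1$ fresh calls on $J$ and returns their unbiased sample covariance.

**Algorithm 2: SCOUT.** *Input: a pair and a power of two $h\ge400$.*

1. Obtain $\hat\Sigma$ from a pilot on $[D]$. If $\hat\Sigma=0$, declare the pair noiseless and return $U=0$. Otherwise let $\hat a_i$ be the columns of $\hat A=\hat\Sigma^{1/2}$.
2. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{D\times h}$. Let $\Pi$ be the orthogonal projection onto the range of $\hat A\Omega$.
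3. On that range, find a minimum-trace $\hat Q$ covering every $\Pi\hat a_i$. Let $q_1\ge q_2\ge\cdots$ be its eigenvalues and $v_k$ its orthonormal eigenvectors, padding both lists with zeros to length $h$. Set
$$y_{ik}=\langle\hat a_i,v_k\rangle,\qquad \rho_i=\|(I-\Pi)\hat a_i\|^2+\tfrac1D\max_j\hat\Sigma_{jj}.$$
4. For each nonzero $d\in\mathcal D_h$, initialize $\mathcal A_d$ to a spanner.
5. Split $[D]$ into $\lceil D/h\rceil$ blocks of size at most $h$. For each block in turn, obtain $\tilde\Sigma$ from a pilot on the union of the block and all current anchor sets. Then, for each $i$ in the block and each nonzero $d\in\mathcal D_h$:
   - Let $\beta_{i,d}$ minimize $\|e_i-\beta\|_{\tilde\Sigma}^2$ over $\beta$ supported on $\mathcal A_d$.
   - If the minimum exceeds $16\theta_{i,d}$ and $|\mathcal A_d|<4d$, add $i$ to $\mathcal A_d$ and reset $\beta_{i,d}=e_i$.

**Algorithm 3: SHERWOOD.** *Input: $B$ and $\delta$.*

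1. Put $C_0=7\cdot10^4$ and $H=B/(4C_0D)$. Let $h_0$ be the least power of two with $h_0\ge400\log(32KD/\delta)$.
2. Run SCOUT on every pair with $h_p=h_0$. Let $U_p$ be the total weight of its plan.
3. While $\sum_ph_p\le H/2$, choose $p$ maximizing $U_p/h_p$, double $h_p$, and rerun SCOUT on $p$. Keep whichever of its old and new plans has smaller total weight.
4. Run ANCHOR on every pair, with fresh calls and $\tau=8\sum_pU_p/B$.

**Key Algorithmic Ideas.** A short pilot has low rank, so choosing anchors and testing them on the same data can overfit. SCOUT tests each block on fresh data. This is affordable because Lemma 3 keeps the number of anchors at $O(h)$. SHERWOOD then applies the greedy rule of [1] to the learning effort $h_p$.

### 4.2 Performance Analysis of Algorithm 3

**Theorem 5 (Upper bound).** Let $\delta\in(0,1)$ and $B\ge CKD\log(2KD/\delta)$. SHERWOOD uses at most $B$ queries. On every instance, with probability at least $1-\delta$,
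$$\mathrm{WCE}\le C\sqrt{\frac{V_\star+T_{cB/D}}{B}\,\log\frac{2KD}{\delta}}.$$

*Proof sketch.* The main step concerns a single pair.

**Lemma 6 (Guarantee of SCOUT).** SCOUT always costs at most $C_0Dh$. With probability at least $1-8De^{-h/400}$, it returns a valid plan with $U\le34\big(V_\star(\Sigma)+T_{h/400}(\Sigma)\big)$.

The doubling rule competes with the best division of the learning effort among pairs, which gives $\sum_pU_p\le136(V_\star+T_{cB/D})$. Lemma 2 and a union bound finish the argument. Full proofs are in App. B.

## 5 Lower Bound: The Limit of Further Savings

**Theorem 7 (Lower bound).** Let $0<\delta\le1/8$ and $B\ge KD\log(2KD/\delta)$. Fix any $\boldsymbol\Sigma$, with floor $V_\star$ and tails $T_r$, and any algorithm, which may depend on $\boldsymbol\Sigma$. There is an instance with covariances in $\mathcal C(\boldsymbol\Sigma)$ on which, with probability greater than $\delta$,
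$$\mathrm{WCE}\ge c\sqrt{\frac{V_\star+T_{2400B/D}}{B}\,\log\frac1\delta}.$$

*Proof sketch.* Give each attribute independent Gaussian loadings on a truncated version of the spectrum. Reveal the latent factors after each call. Each mean is then the intercept of a separate regression. Some regression has far fewer observations than effective dimensions, and there the factors improve on plain averaging by at most a constant. Full proofs for this section are in App. C.

In both corollaries, $0<\delta\le1/(8KD)$ and $L=\log(1/\delta)$.

**Corollary 8 (Query complexity).** Let $B^*$ be the least budget at which some algorithm achieves $\mathrm{WCE}\le\varepsilon$ with probability at least $1-\delta$ throughout $\mathcal C(\boldsymbol\Sigma)$. Then
$$B^*+KDL\ \asymp\ KDL+\frac{V_\star L}{\varepsilon^2}+\sum_k\min\Big\{D,\frac{\Lambda_kL}{\varepsilon^2}\Big\}.$$
SHERWOOD succeeds at a budget of this order without knowing $\boldsymbol\Sigma$.

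**Corollary 9 (Three regimes).** Let $0<v\le\bar V$ and $B\ge CKDL$. Over all instances with $V_\star\le v$ and $V\le\bar V$, the least WCE that can be guaranteed with probability $1-\delta$ is of order
$$\sqrt{\frac LB\,\min\Big\{\bar V,\ v\Big(1+\frac{KD^2}{B}\Big)\Big\}}.$$

| Budget | Optimal WCE | Meaning |
|---|---|---|
| $B\le KD^2v/\bar V$ | $\sqrt{\bar VL/B}$ | The rate of [1] cannot be improved |
| $KD^2v/\bar V\le B\le KD^2$ | $D\sqrt{KvL}/B$ | Learning the correlations is the bottleneck |
| $B\ge KD^2$ | $\sqrt{vL/B}$ | The known-covariance rate is attained |

**Remark 1 (Decaying spectra).** Take $K=1$ and a circulant $\Sigma$ with $\lambda_k\asymp Dk^{-\alpha}$, for fixed $\alpha>2$. The matrix $(\operatorname{tr}A/D)A$ covers the columns of $A$, so Lemma 1 gives $V_\star\asymp1$. The optimal error on $\mathcal C(\boldsymbol\Sigma)$ is therefore of order $\big((D/B)^{\alpha/2}+B^{-1/2}\big)\sqrt L$, with constants depending on $\alpha$. Ignoring correlation gives $\sqrt{DL/B}$.

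**Remark 2 (Scope).** The tail term is necessarily a minimax statement, since an algorithm tailored to one covariance attains the floor by Proposition 4. For constant $\delta$, our two bounds also differ by a factor of order $\sqrt{\log(2KD)}$.

## 6 Conclusions

Unknown correlations can improve the rate of [1] by a polynomial factor in $D$. The improvement has a fixed price: removing one principal component from the total variance costs $\Theta(D)$ queries.

**Future Directions.** Our constants are large, and we have not evaluated the algorithm empirically. The analysis is Gaussian, so discrete scores with rare outcomes need separate treatment. The lower bound also uses that a call's attributes are fixed before any of its scores are seen. We leave open the effect of choosing them sequentially.

# Supplementary Material

We use two standard facts.

**Fact G (Concentration).** Let $g_j\sim\mathcal N(0,I_n)$ be independent, and let finitely many weights $w_j\in[0,1]$ have sum $R\ge400n$. With probability at least $1-2e^{-R/400}$,
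$$\tfrac R2I\preceq\sum_jw_jg_jg_j^\top\preceq2RI.$$

*Proof.* For a unit vector $x$, [14, Lemma 1] gives
$$\Big|\sum_jw_j\langle g_j,x\rangle^2-R\Big|\le2\|w\|_2\sqrt t+2\|w\|_\infty t$$
with probability at least $1-2e^{-t}$. At $t=R/100$ the right side is at most $0.22R$. Apply this on a $1/4$-net of the sphere with at most $9^n$ points. The deviation in operator norm is then at most $0.44R$, except with probability $2\cdot9^ne^{-R/100}\le2e^{-R/400}$. ∎

**Fact P (Gaussian posteriors).** Suppose a parameter has a Gaussian prior, and each observation is a linear function of it plus independent, possibly zero, Gaussian noise. Suppose the coefficients are observed and are independent of the parameter given the past. By induction, the posterior is Gaussian, with the same covariance as if the coefficients had been fixed in advance.

For $\delta\le1/8$, define $x_\delta$ by $\mathbb P(|\mathcal N(0,1)|\ge x_\delta)=4\delta$, so that $x_\delta\ge c\sqrt{\log(1/\delta)}$. If a score has Gaussian posterior variance $\nu$, any estimate misses it by at least $x_\delta\sqrt\nu$ with posterior probability at least $4\delta$.

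## A Appendix for Secs. 2 and 3

### A.1 Proof of Lemma 1

The matrix $\sum_ia_ia_i^\top$ covers every $a_i$ and has trace $\operatorname{tr}\Sigma$. If $Q$ covers every $a_i$, the columns of $(Q^+)^{1/2}A$ have norm at most one. Hence
$$\operatorname{tr}A=\langle Q^{1/2},(Q^+)^{1/2}A\rangle_F\le\sqrt{D\operatorname{tr}Q}.$$

For a family, this gives $\zeta:=\sum_k\sqrt{\Lambda_k}\le\sum_p\sqrt{DV_\star(\Sigma_p)}\le\sqrt{KDV_\star}$. For $k>r$ we have $\sqrt{\Lambda_k}\le\zeta/r$, so $T_r\le\zeta^2/r$. ∎

### A.2 Proof of Lemma 2

*Weights and cost.* The set $\mathcal A_d$ contributes at most $4d\,q_{\lfloor d/2\rfloor+1}$ to $U$. For $d=1,2$ these contributions total at most $12q_1$. For $d\ge4$ the contribution is at most $16\sum_{d/4<k\le d/2}q_k$. These ranges are disjoint and exclude $k=1$, which proves the bound on $U$. The cost bound follows from $N_i\le1+2u_i/\tau$.

*Observability.* If $d_\ell\ge1$, its minimality gives $q_{\lfloor d_\ell/2\rfloor+1}>\tau_\ell$. Thus every $j$ in the support of $\gamma_{i,\ell}$ has $u_j>\tau_\ell$, and hence $N_j\ge2^\ell$. Also $\gamma_{i,\ell}=0$ for large $\ell$.

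*Variance.* Extend the draws to an infinite i.i.d. sequence. Since $\operatorname{Cov}(\bar X_k,\bar X_\ell)=2^{-\max(k,\ell)}\Sigma$, the $\Delta_\ell$ are independent centered Gaussians with covariances $2^{-\ell}\Sigma$. They sum to $X_1-s$ in mean square. Therefore
$$\hat s_i-s_i=\sum_{\ell\ge1}\langle e_i-\gamma_{i,\ell},\Delta_\ell\rangle.$$
Every $k>d_\ell$ has $q_k\le\tau_\ell$. So by (2) the variance is at most
$$32\sum_{\ell\ge1}2^{-\ell}\Big(\rho_i\mathbf 1(\rho_i\le\tau_\ell)+\sum_ky_{ik}^2\mathbf 1(q_k\le\tau_\ell)\Big).$$
For $x>0$ we have $\sum_{\ell:\tau_\ell\ge x}2^{-\ell}\le\tau/x$. Since $\operatorname{diag}(q)$ covers $y_i$, the variance is at most $32\tau\big(1+\sum_{k:q_k>0}y_{ik}^2/q_k\big)\le64\tau$. ∎

### A.3 Proof of Lemma 3

(a) This is the determinant argument for volumetric spanners [11]. If $D\le2d$, take $S=[D]$. If all $z_i$ vanish, take $S=\emptyset$. Otherwise work in the span of the $z_i$, and choose $S$ of size $2d$ maximizing the determinant of $M=\sum_{j\in S}z_jz_j^\top$.

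Indices in $S$ represent themselves. For $i\notin S$, put $M'=M+z_iz_i^\top$. Deleting $j$ from $S\cup\{i\}$ multiplies $\det M'$ by $1-z_j^\top M'^{-1}z_j$. By maximality, $i$ minimizes $z_j^\top M'^{-1}z_j$ over these $2d+1$ indices. These numbers sum to at most $d$, so $z_i^\top M'^{-1}z_i<1/2$. The Sherman–Morrison formula gives $z_i^\top M^{-1}z_i<1$. Now take $c_{ij}=z_j^\top M^{-1}z_i$.

(b) By (1), we can write
$$b_i:=a_i/\sqrt{\theta_{i,d}}=\sum_{k\le d}z_{ik}f_k+\xi_i,\qquad\|\xi_i\|^2\le2.$$
By (a), $b_i-\sum_{j\in S}c_{ij}b_j=\xi_i-\sum_{j\in S}c_{ij}\xi_j$.

Let $i_1,\dots,i_n$ be the added indices. Let $w_t$ be the unit vector along the component of $a_{i_t}$ orthogonal to the current span. The $w_t$ are orthonormal and orthogonal to $b_j$ for $j\in S$. By Cauchy–Schwarz,
$$8<\langle b_{i_t},w_t\rangle^2\le4+2\sum_{j\in S}\langle\xi_j,w_t\rangle^2.$$
Summing over $t$ and using Bessel's inequality gives $4n\le2\sum_{j\in S}\|\xi_j\|^2\le4|S|$. ∎

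### A.4 Proof of Proposition 4

*Upper bound.* For each noisy pair take $h\ge D$ and diagonalize an optimal $Q=\sum_kq_kf_kf_k^\top$, padding with zeros. Set $y_{ik}=\langle a_i,f_k\rangle$ and $\rho_i=V_\star(\Sigma)/D$. This summary is faithful.

Add anchors as in Lemma 3(b) until no index qualifies. Let $\beta_{i,d}$ be coefficients of the projection of $a_i$ onto their span. The resulting plan is valid and has $U\le17V_\star(\Sigma)$. With $\tau=68V_\star/B$, the total cost is at most $KD+B/2\le B$. Lemma 2 and a Gaussian union bound give the claim.

*Lower bound.* Place the vectors $a_{p,i}$ of different pairs in orthogonal blocks of $\mathbb R^{KD}$. Draw $\vartheta\sim\mathcal N(0,I)$ and set $s_{p,i}=\langle a_{p,i},\vartheta\rangle$. A call $(p,J)$ is equivalent to observing $P(\vartheta+Z)$, where $Z\sim\mathcal N(0,I)$ is fresh and $P$ projects onto $\operatorname{span}\{a_{p,i}:i\in J\}$.

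By Fact P, the final posterior precision is $M=I+\sum_tP_t$. Its trace is at most $KD+B\le2B$. Let $\nu=\max_{p,i}a_{p,i}^\top M^{-1}a_{p,i}$ be the largest posterior variance of a score. Then $\nu M$ covers every $a_{p,i}$. Taking its diagonal blocks gives $V_\star\le\nu\operatorname{tr}M\le2B\nu$.

This holds for every transcript. Apply Fact P and average over the prior. ∎

## B Appendix for Sec. 4

### B.1 Proof of Lemma 6

Put $m=3600h$. Almost surely $\hat\Sigma=0$ exactly when $\Sigma=0$, so assume $\Sigma\ne0$.

*Cost.* Each pilot in Step 5 involves at most $h+4(2h-1)<9h$ attributes, and at most $D$. The total cost is therefore at most
$$\big(D+\lceil D/h\rceil\min\{D,9h\}\big)(m+1)\le19D(m+1)\le C_0Dh.$$

*The sketch.* We follow [9]. Let $F=\operatorname{range}(A\Omega)$ and $k=\min\{D,\lfloor h/400\rfloor\}$. In an eigenbasis of $\Sigma$, write $A=\operatorname{diag}(A_1,A_2)$, with the $k$ largest eigenvalues in $A_1$. Split the rows of $\Omega$ accordingly into $\Omega_1$ and $\Omega_2$.

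At most $D$ applications of Fact G give $\Omega_1\Omega_1^\top\succeq(h/2)I$ and bound the squared norm of each row of $\Omega_2$ by $2h$. The columns of $A\Omega\Omega_1^+$ lie in $F$, and its two row blocks are $A_1$ and $A_2\Omega_2\Omega_1^+$. Hence, with $P_F$ the projection onto $F$,
$$\sum_i\operatorname{dist}(a_i,F)^2=\|(I-P_F)A\|_F^2\le\|A_2\Omega_2\Omega_1^+\|_F^2+\|A_2\|_F^2\le5T_{h/400}(\Sigma).\tag{3}$$

*The first pilot.* We can write $\hat\Sigma=AGA$, where $G$ is independent of $\Omega$ and distributed as $m^{-1}\sum_{t\le m}g_tg_t^\top$ with standard Gaussian $g_t$. The formula $\Phi(Ax)=\hat Ax$ defines a linear map on $\operatorname{range}A$ with $\|\Phi w\|^2=w^\top Gw$. It sends $a_i$ to $\hat a_i$ and $F$ onto $\operatorname{range}\Pi$.

Let $Q$ be optimal for $V_\star(\Sigma)$ and supported on $\operatorname{range}A$. At most $2D$ applications of Fact G give
$$\tfrac12\|w\|^2\le\|\Phi w\|^2\le2\|w\|^2\tag{4}$$
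on every space $F+\mathbb Ra_i$ and on each vector of an eigenbasis of $Q$ in $\operatorname{range}A$.

Choose $f_k\in F$ with $\Phi f_k=v_k$. By (4),
$$\Big\|a_i-\sum_{k\le d}y_{ik}f_k\Big\|^2\le2\Big\|\hat a_i-\sum_{k\le d}y_{ik}v_k\Big\|^2\le2\theta_{i,d},$$
so the summary is faithful.

The matrix $\Phi Q\Phi^\top$ covers every $\hat a_i$ and has trace at most $2V_\star(\Sigma)$. Its compression by $\Pi$ is feasible in Step 3. Thus $\sum_kq_k$ and $\max_j\hat\Sigma_{jj}$ are both at most $2V_\star(\Sigma)$. Also $\|(I-\Pi)\hat a_i\|^2\le2\operatorname{dist}(a_i,F)^2$ by (4). Lemma 2 and (3) now give
$$U\le10T_{h/400}(\Sigma)+2V_\star(\Sigma)+32V_\star(\Sigma).$$

*The later pilots.* Each is run on a set $J$ of at most $9h$ attributes, fixed before its data are drawn. At most $D$ conditional applications of Fact G give $\frac12\Sigma_{JJ}\preceq\tilde\Sigma\preceq2\Sigma_{JJ}$ for all of them.

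If a minimum in Step 5 exceeds $16\theta_{i,d}$, the true squared distance from $a_i$ to the anchor span exceeds $8\theta_{i,d}$. By Lemma 3(b), the cap $4d$ therefore never blocks an addition. An added attribute satisfies (2) trivially. Any other attribute has empirical residual at most $16\theta_{i,d}$, hence true residual at most $32\theta_{i,d}$. Anchor sets only grow, so the support conditions persist. For $d=0$, (2) follows from (1).

We used Fact G at most $4D$ times, each with failure probability at most $2e^{-h/400}$. ∎

### B.2 Proof of Theorem 5

*Budget.* The assumption on $B$ ensures $Kh_0\le H/8$ and $KD\le B/4$. One iteration at most doubles $\sum_ph_p$, so at termination
$$H/2<\sum_ph_p\le H.$$
All runs of SCOUT together cost at most $2C_0D\sum_ph_p\le B/2$. Step 4 costs at most $KD+B/4\le B/2$.

*Good event.* Every run of SCOUT uses fresh randomness. The probability that any run violates Lemma 6 is at most
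$$8KD\sum_{t\ge0}e^{-2^th_0/400}\le16KDe^{-h_0/400}\le\delta/2.$$
Assume that none does.

*Doubling.* Let $r=H/6400$. Let $k_p$ count the eigenvalues of pair $p$ among the $\min\{\lfloor r\rfloor,KD\}$ largest pooled ones. Put $E_p=V_\star(\Sigma_p)+T_{k_p}(\Sigma_p)$, so that $E:=\sum_pE_p=V_\star+T_r$. Whenever $h_p\ge400k_p$, Lemma 6 gives $U_p\le34E_p$.

The quantity $\max_pU_p/h_p$ never increases. Let $\mu$ be its final value. If $\mu=0$, all pairs are noiseless and the error is zero, so assume $\mu>0$.

Consider a pair that was doubled, with final value $h_p$. Just before its last doubling, its ratio was at least $\mu$. Hence either $h_p/2<400k_p$ or $h_p/2\le34E_p/\mu$. Summing over all pairs,
$$\sum_ph_p\le Kh_0+800r+\frac{68E}{\mu}\le\frac H4+\frac{68E}\mu\le\frac12\sum_ph_p+\frac{68E}\mu.$$
It follows that $\sum_pU_p\le\mu\sum_ph_p\le136E$.

*Estimation.* Given the plans, Lemma 2 shows that each error is centered Gaussian with variance at most $64\tau\le CE/B$. A union bound over the $KD$ scores, at total level $\delta/2$, completes the proof. ∎

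## C Appendix for Sec. 5

### C.1 Proof of Theorem 7

Put $R=2400B/D$. It suffices to prove the bounds with $V_\star$ and with $T_R$ separately. The first is Proposition 4. For the second, assume $T_R>0$.

*Truncating the spectrum.* More than $R$ eigenvalues are positive. By continuity, there is $\eta>0$ for which the numbers
$$w_{p,k}=\min\{1,\lambda_k(\Sigma_p)/\eta\}$$
sum to $R$. At most $R$ eigenvalues reach $\eta$, so $T_R\le\eta R$.

Let $W_p=\operatorname{diag}(w_{p,1},\dots,w_{p,D})$ and $R_p=\operatorname{tr}W_p\le D$. Call $p$ *heavy* if $R_p\ge R/(2K)$. The $R_p$ of heavy pairs sum to at least $R/2$, and each is at least $1200\log(2KD/\delta)$.

*The prior.* Give the other pairs zero mean and zero covariance. Put $\kappa^2=\eta/(800D)$. For heavy $p$ and $i\in[D]$, draw independently
$$s_{p,i}\sim\mathcal N(0,\kappa^2),\qquad g_{p,i}\sim\mathcal N(0,I_D).$$
Let $\Sigma'_p$ be the Gram matrix of the vectors $a'_{p,i}=\kappa W_p^{1/2}g_{p,i}$. A call $t$ on pair $p$ draws $Z_t\sim\mathcal N(0,I_D)$ and returns the requested values
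$$X_{t,i}=s_{p,i}+\kappa\langle g_{p,i},W_p^{1/2}Z_t\rangle.$$
We also reveal $Z_t$ after the call, which can only help the algorithm.

Put $n_p=\lfloor R_p/400\rfloor\ge R_p/800$. Let $Y_{p,i}$ be the $n_p\times D$ matrix whose rows are the $Z_t$ of the first $n_p$ calls requesting $(p,i)$. If there are fewer such calls, pad it with fresh Gaussian rows. Each request is decided before its $Z_t$ is drawn, so $Y_{p,i}$ is a standard Gaussian matrix.

*Three events.* Consider the following bounds for all heavy $p$ and all $i$:

1. $\sum_jg_{p,j}g_{p,j}^\top\preceq800D\,I$.
2. $g_{p,i}^\top W_p^{1/2}g_{p,i}\le2\operatorname{tr}W_p^{1/2}$.
3. $Y_{p,i}W_pY_{p,i}^\top\succeq(R_p/2)I$.

Each follows from Fact G. For the first, extend the sum to $400D$ terms. For the second, use dimension one and weights $\sqrt{w_{p,k}}$. For the third, use the columns of $Y_{p,i}$. Each application fails with probability at most $2e^{-R_p/400}$, so the total failure probability is at most $6KD(\delta/(2KD))^3\le\delta$.

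*Membership in the class.* Event 1 gives $\sum_ia'_{p,i}a_{p,i}'^{\top}\preceq\eta W_p$. The left side has the same eigenvalues as $\Sigma'_p$, so $\lambda_k(\Sigma'_p)\le\lambda_k(\Sigma_p)$.

By event 2, the matrix $2\kappa^2(\operatorname{tr}W_p^{1/2})W_p^{1/2}$ covers every $a'_{p,i}$. Its trace is
$$2\kappa^2(\operatorname{tr}W_p^{1/2})^2\le\frac{(\operatorname{tr}\Sigma_p^{1/2})^2}{400D}\le V_\star(\Sigma_p),$$
by Lemma 1. Thus events 1 and 2 imply $\boldsymbol\Sigma'\in\mathcal C(\boldsymbol\Sigma)$.

*An under-sampled score.* Since
$$\sum_{p\text{ heavy}}Dn_p\ge DR/1600>B,$$
some score $(p,i)$ of a heavy pair is observed only $n\le n_p$ times.

By Fact P, its posterior variance can be computed with the calls and the $Z_t$ held fixed. Other scores then carry no information about $(s_{p,i},g_{p,i})$. Its own observations equal $s_{p,i}\mathbf 1$ plus independent Gaussian noise, whose covariance is the leading $n\times n$ block of $\kappa^2Y_{p,i}W_pY_{p,i}^\top$. On event 3, the posterior precision of $s_{p,i}$ is therefore at most
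$$\kappa^{-2}(1+2n/R_p)\le2\kappa^{-2}.$$
Its posterior variance is at least
$$\frac{\kappa^2}{2}\ge\frac{T_R}{1600DR}=\frac{cT_R}{B}.$$

*Conclusion.* Event 3 depends only on the transcript and the independent padding. By Fact P, under the prior we have $\mathrm{WCE}\ge x_\delta\sqrt{cT_R/B}$ with probability at least $4\delta(1-\delta)$. The prior puts mass at most $\delta$ outside the class, and $4\delta(1-\delta)-\delta>\delta$. So some instance in the class has the claimed failure probability. ∎

### C.2 Proof of Corollary 8

Put $\tau=\varepsilon^2/L$ and
$$N=\frac{V_\star}\tau+\sum_k\min\Big\{D,\frac{\Lambda_k}\tau\Big\}=\min_{k\in\mathbb Z_{\ge0}}\Big\{Dk+\frac{V_\star+T_k}\tau\Big\}.$$
Note that $\log(2KD/\delta)\le2L$.

Let $k$ attain the minimum, and take $B\ge C'(N+KDL)$ for a large constant $C'$. Then $cB/D\ge k$ and $(V_\star+T_k)/B\le\tau/C'$. Theorem 5 gives error at most $\varepsilon$. The floor and tails can only decrease within $\mathcal C(\boldsymbol\Sigma)$, so this holds throughout the class.

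Conversely, apply Theorem 7 with $B=B^*+\lceil2KDL\rceil$. It gives $(V_\star+T_{2400B/D})/\tau\le CB$. Taking $k=\lfloor2400B/D\rfloor$ shows that $N\le CB$. ∎

### C.3 Proof of Corollary 9

Lemma 1 gives $V_\star+T_{cB/D}\le C\min\{\bar V,v(1+KD^2/B)\}$. The upper bound follows from Theorem 5.

If $\boldsymbol\Sigma$ satisfies the two constraints, so does all of $\mathcal C(\boldsymbol\Sigma)$. We apply Theorem 7 to two such families.

First take $\Sigma_p=vI/(KD)$. By Lemma 1, $V_\star=V=v$. Put $d=2\lceil2400B/(KD)\rceil$, so that $D/d\asymp KD^2/B$. If $d>D$, this family already gives the claimed order.

Otherwise, split the attributes of each pair into $d$ groups of size at least $D/(2d)$. Let the members of a group share one noise variable of variance $\sigma^2$, independently across groups. Choose $KD\sigma^2=\min\{\bar V,vD/d\}$. Then $V=KD\sigma^2\le\bar V$ and $V_\star\le Kd\sigma^2\le v$.

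This family has $Kd$ nonzero eigenvalues, each at least $\sigma^2D/(2d)$. Since $2400B/D\le Kd/2$,
$$T_{2400B/D}\ge\tfrac14KD\sigma^2\ge c\min\{\bar V,\ vKD^2/B\}.$$
Because $v\le\bar V$, the larger of the two lower bounds has the claimed order. ∎
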